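# Optimal rates for the estimation of the central tail-index subspace

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the conditional distribution of $Y$ given $X=x\in\mathbb R^p$ is heavy-tailed, with a tail-index depending on $x$ only through its projection on a subspace of dimension $q$. Gardes and Podgorny proved that this subspace can be estimated consistently when $q$ is known. We study how fast it can be estimated when $q$ is unknown and the scale of the tail is an arbitrary measurable function, bounded above and below. Without a second-order condition, the dimension can be recovered and the minimax rate is $1/\ln n$. If the second-order parameter is $\beta>0$ and the tail-index has Hölder smoothness $s>1$, we prove that the univariate rate $n^{-\beta/(2\beta+1)}$ is attainable if and only if $q\le s(2+1/\beta)$. It is then the minimax rate. When the inequality is strict, we also obtain asymptotic confidence regions.

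**Keywords—** Tail-index, dimension reduction, minimax rate, asymptotic normality

## 1 Introduction

Let $Y$ be a positive response observed together with a covariate $X\in\mathbb R^p$. In heavy-tailed regression, the frequency of very large responses at $X=x$ is governed by the conditional tail-index $\gamma(x)$. A local estimator of $\gamma(x)$ relies on observations that are both extreme and close to $x$, and there are few of them unless $p$ is small. This has motivated several notions of dimension reduction for extremes, see Gardes [5], Aghbalou et al. [1] and Chen and Zeng [4]. Their targets describe the whole conditional tail, including its scale.

Gardes and Podgorny [6] introduced the central tail-index (CTI) subspace, which is the smallest subspace that determines $\gamma(\cdot)$ alone. Their main theorem gives the weak consistency of an estimator minimizing an average of local tail-index estimates. It assumes that the subspace exists and that its dimension $q$ is known, and it gives no rate. Their estimator of $q$ is assessed by simulation.

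The closest result on rates that we know of is due to Yoshida [17, Theorem 4]. For $q=1$, it gives a normal limit and the rate $n^{-\beta/(2\beta+1)}$, which Hall and Welsh [8] showed to be optimal for a tail-index without covariates. Its assumptions include a continuous scale, a continuous design density and the convexity of the empirical profile criterion. It also requires a given threshold function whose conditional exceedance probability has the same order at every $x$. A constant threshold does not have this property, see Yang [16].

The main contribution of this paper is to determine exactly when the Hall–Welsh rate is attainable for the CTI subspace. If $\gamma(\cdot)$ has smoothness $s>1$, the condition is
$$q\le s(2+1/\beta).\tag{1}$$
No logarithmic factor is lost, even in the case of equality. The dimension and the threshold function are estimated, and neither the scale nor the design density needs to be continuous.

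Condition (1) has a simple interpretation. Approximating $\gamma(\cdot)$ to accuracy $\varepsilon=n^{-\beta/(2\beta+1)}$ takes $\varepsilon^{-q/s}$ cells. When $q>2s$, there are more cells than the $\varepsilon^{-2}$ observations for which the Pareto approximation has this accuracy. We show that less extreme observations can be used in the small cells, so that it is enough to have at most $n$ cells.

The construction builds on several known ideas. Scores orthogonal to functions of the index go back to Robinson [13], and the iterative improvement of an index space to Hristache et al. [9]. Our weights are related to higher-order influence functions (Robins et al. [11], Liu et al. [10]). Their computation is inspired by cascadic multigrid [3] and multilevel Monte Carlo [7]. The lower bound combines correlated nuisance perturbations, as in Robins et al. [12], with moment matching at isolated design points, as in Shen et al. [14]; see also Aronow and Lopatto [2]. What is specific to our problem is the coupling of the threshold with the spatial resolution, which produces the term $s/\beta$ in (1).

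Section 2 describes the model. The estimators and the results are in Section 3. Proofs are postponed to Section 4.

## 2 The central tail-index subspace

### 2.1 Framework

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\lambda_q(\cdot)$ for the $q$th largest eigenvalue. We observe $n$ independent copies $(X_i,Y_i)$ of a couple satisfying the following model.

**(M)** The support $\mathcal X\subset\mathbb R^p$ of $X$, $p\ge2$, is a known compact convex set with non-empty interior. For $x\in\mathcal X$, one has $\mathbb P(Y>y\mid X=x)=y^{-1/\gamma(x)}\mathcal L(y,x)$, where $\mathcal L(\cdot,x)$ is slowly varying.

For some constant $M\ge3$, we assume that

**(C.1)** $X$ has a density $f$ with $1/M\le f\le M$ on $\mathcal X$;

**(C.2)** $\gamma(\cdot)$ is continuous, and $\gamma(x)$ and $\mathcal L(y,x)$ lie in $[1/M,M]$ for all $x\in\mathcal X$ and $y\ge M$.

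Condition (C.2) is weaker than the assumptions made in [6] for the local-Hill estimator. Our design conditions are of a different kind: [6] requires Lipschitz densities for the projections of $X$, but neither convexity nor (C.1).

Following [6], $\operatorname{span}(B)$ is a tail-index dimension reduction (TIDR) subspace if, almost surely, $\gamma(X)=\max\{\gamma(x):x\in\mathcal X,\ B^\top x=B^\top X\}$. The CTI subspace $\mathcal S_0$ is a TIDR subspace contained in all the others. We denote its dimension by $q$ and its orthogonal projector by $P_0$.

### 2.2 Preliminary result

For a bounded measurable function $\psi$ on $\mathcal X$, let
$$\mu_{x,\rho}(\psi):=\int_{|t|\le\rho}t\,\psi(x+t)\,dt,\qquad \Lambda(\psi):=\iint\mu_{x,\rho}(\psi)\mu_{x,\rho}(\psi)^\top dx\,d\rho,$$
where the last integral runs over the centers $x$ and radii $\rho$ of the balls contained in $\mathcal X$.

**Proposition 1.** *Under model (M) with (C.1) and (C.2), the CTI subspace exists and is the range of $\Lambda(\gamma)$. Moreover, $\gamma(x)=\gamma(x')$ whenever $x,x'\in\mathcal X$ and $P_0x=P_0x'$.*

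### 2.3 Main definitions

Fix $s>1$ and write $s=l+s'$ with $l$ an integer and $s'\in(0,1]$. The $C^s$ norm is the maximum of the uniform norms of the partial derivatives of order at most $l$ and of the $s'$-Hölder constants of those of order $l$. Put $G(\psi):=\int_{\mathcal X}\nabla\psi\nabla\psi^\top dx$.

For $1\le q<p$, let $\Gamma_q$ be the set of functions $\psi:\mathbb R^p\to[1/M,M]$, of $C^s$ norm at most $M$, such that $\psi=\psi\circ P$ for an orthogonal projector $P$ of rank $q$ and $\lambda_q(G(\psi))\ge1/M$. For $\gamma\in\Gamma_q$, the ranges of $P$ and of $G(\gamma)$ both equal $\mathcal S_0$.

**Definition 1.** *The class $\mathcal P(q,s,0)$ consists of the distributions satisfying (M), (C.1) and (C.2) whose tail-index is the restriction of an element of $\Gamma_q$, still denoted $\gamma$. For $\beta>0$, the class $\mathcal P(q,s,\beta)$ consists of those for which, in addition,*

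**(C.3)** *there is a function $c(\cdot)$ such that $|\mathcal L(y,x)-c(x)|\le My^{-\beta/\gamma(x)}$ for all $x\in\mathcal X$ and $y\ge M$.*

The scale $c(\cdot)$ is then measurable, with values in $[1/M,M]$. It may depend on all $p$ coordinates. We say that a rate $t_n$ is *attainable* on a class if some estimator satisfies $\|\widehat P_n-P_0\|=O_{\mathbb P}(t_n)$ uniformly over that class.

## 3 Estimation of the CTI subspace

### 3.1 Estimation without a second-order condition

Let $h:=n^{-1/(8p)}$ and
$$F_n(x,y):=\frac1n\sum_{i=1}^n\mathbb I\{|X_i-x|\le h,\ Y_i>y\},\qquad \gamma_n^*(x):=\frac8{\ln n}\inf\{t\ge0:F_n(x,e^t)\le n^{-1/4}\}.$$
Let $P_n^*$ be the projector on the sum of the eigenspaces of $\Lambda(\gamma_n^*)$ with eigenvalues larger than $1/\ln n$.

**Theorem 1.** *Under model (M) with (C.1) and (C.2), almost surely, $P_n^*$ has rank $q$ for $n$ large enough and $\|P_n^*-P_0\|=O(1/\ln n)$. This bound also holds in probability, uniformly over $\mathcal P(q,s,0)$.*

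### 3.2 A multilevel procedure

Now let $\beta>0$, and set
$$\tau:=\frac{1-1/s}{16}\min\Big(\frac1p,\frac\beta{M^2}\Big),\quad \tau':=\frac\tau2\min(1,s-1),\quad d:=\lceil1/\tau\rceil,\quad L:=\lceil1/\tau'\rceil+1.$$
Split the sample into $2L+1$ blocks of equal size. In the definition and the analysis of this procedure, $n$ denotes the size of one block. This changes the rates only by a constant factor.

**Pilot estimator.** Compute $F_n$ on the first block. With $y_n:=n^{1/(8M)}$, let
$$\widehat a(x):=\ln\{F_n(x,y_n)/F_n(x,ey_n)\},$$
or $0$ if this is undefined. Let $\check\gamma$ minimize $\sup_{\mathcal X}|\widehat a-1/\psi|$ over a finite $1/n$-net of $\Gamma_1\cup\dots\cup\Gamma_{p-1}$ for the uniform norm on $\mathcal X$. Let $\check P$ be the projector on the range of $G(\check\gamma)$ and $\widehat q_n$ its rank.

The rest of the procedure is run with $\widehat q_n$ in place of $q$. Define
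$$\varepsilon_n:=\max\big(n^{-\beta/(2\beta+1)},\,n^{-s/q}\big),\qquad u:=\beta^{-1}\ln(1/\varepsilon_n)+\ell_n,\qquad J:=\lceil s^{-1}\log_2(1/\varepsilon_n)\rceil,$$
where $0\le\ell_n\le\ln\ln n$. We now describe how a current projector $P$ is updated using two new blocks.

**Scores.** Take an orthogonal matrix $(B,B_\perp)$ with $P=BB^\top$, and use the coordinates $z=B^\top x$ and $w=B_\perp^\top x$. Let
$$\tilde\gamma(x):=\check\gamma(Px),\qquad g(z):=B^\top\nabla\check\gamma(Bz),\qquad \phi(x):=\operatorname{vec}\big(w\,g(z)^\top\big)\in\mathbb R^{q(p-q)}.$$
With an observation $(X,Y)$ we associate $N(v):=e^v\,\mathbb I\{\ln Y>v\tilde\gamma(X)\}$ and
$$R:=N(u)\{\ln Y-(u+1)\tilde\gamma(X)\},\qquad \chi(v):=\sum_{l=0}^dN(v+l)\prod_{0\le l'\le d,\ l'\ne l}\frac{v+l'}{l'-l}.$$
The variable $R$ is a Hill-type residual. The variable $\chi(v)$ extrapolates $N(v),\dots,N(v+d)$ to the point $0$, which removes the effect of the error in $\tilde\gamma$ on their means.

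**Cells.** Fix $r>0$ such that the points of $\mathcal X$ within distance $r\sqrt p$ of its boundary have volume at most $1/(2pM^3)$. Tile $\mathbb R^p$ by cubes of side $r$ in the coordinates $(z,w)$, and let $\Omega$ be the union of those contained in $\mathcal X$.

For $0\le j\le J$, cut each of these cubes, along $z$ only, into $2^{(J-j)q}$ boxes of $z$-side $r2^{j-J}$. These are the cells of level $j$. Let $\mathcal V_j$ be the space of functions that are, on each such cell, polynomials in $z$ of degree less than $s$. Thus $\mathcal V_0\supset\dots\supset\mathcal V_J$. Let $K_j$ denote both the orthogonal projection of $L^2(\Omega,dx)$ on $\mathcal V_j$ and its kernel. Functions on $\Omega$ are extended by zero.

**Weights.** Let $m\in\mathbb N$ and $v_0\ge M\ln M$ be the constants provided by Lemma 3. They depend only on $(\mathcal X,s,\beta,M)$. Set
$$v_j:=v_0+\beta^{-1}\{js\ln2+(d+2)\ln(j+1)\},\qquad n_j:=\lfloor n/(2m(j+1)^2)\rfloor.$$
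Start from $\omega=\phi$ on $\Omega$. For $j=0,\dots,J$ in this order, repeat $m$ times the operation
$$\omega\leftarrow\omega-\frac1{M^2n_j}\sum_{i\in I}K_j(\cdot,X_i)\,\omega(X_i)\,\chi_i(v_j),\tag{2}$$
each time with a new batch $I$ of $n_j$ observations. All the batches fit in one block. Note that the smallest cells use the lowest thresholds.

**Update.** On the other block, compute
$$\widehat H:=\frac1n\sum_i\omega(X_i)\phi(X_i)^\top N_i(u),\qquad \widehat U:=\frac1n\sum_i\omega(X_i)R_i,\qquad \widehat\theta=\operatorname{vec}(\widehat\Theta):=\widehat H^{-1}\widehat U,$$
with $\widehat\theta=0$ if $\widehat H$ is singular. The updated projector is the one on $\operatorname{span}(B+B_\perp\widehat\Theta)$.

**Definition 2.** *The multilevel CTI estimator $\widehat P_n$ is obtained from $\check P$ after $L$ updates.*

### 3.3 Main results

**Theorem 2.** *Let $1\le q<p$, $s>1$, $\beta>0$ and $\ell_n=0$. Then*
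$$\lim_{t\to\infty}\limsup_{n\to\infty}\sup_{\mathcal P(q,s,\beta)}\mathbb P\big(\widehat q_n\ne q\ \text{ or }\ \|\widehat P_n-P_0\|>t\varepsilon_n\big)=0.$$

For the lower bound, let $\underline\varepsilon_n:=1/\ln n$ if $\beta=0$, and otherwise
$$\underline\varepsilon_n:=\max\big(n^{-\beta/(2\beta+1)},\ n^{-2/(2+1/\beta+q/s)}\big).$$

**Theorem 3.** *Let $1\le q<p$, $s>1$ and $\beta\ge0$. There exist $M_0$ and $\kappa>0$ such that, for $M\ge M_0$,*
$$\liminf_{n\to\infty}\inf_{\widetilde P_n}\sup_{\mathcal P(q,s,\beta)}\mathbb P\big(\|\widetilde P_n-P_0\|\ge\kappa\underline\varepsilon_n\big)\ge\frac14,$$
*where the infimum is over all estimators. This holds even if $X$ is known to be uniform.*

Comparing the exponents in Theorems 1 to 3 gives the following characterization.

**Corollary 1.** *Let $M\ge M_0$. The minimax rate on $\mathcal P(q,s,0)$ is $1/\ln n$. For $\beta>0$, the rate $n^{-\beta/(2\beta+1)}$ is attainable on $\mathcal P(q,s,\beta)$ if and only if $q\le s(2+1/\beta)$, and it is then the minimax rate.*

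The condition does not involve $p$. It always holds for $q\le2$, and for $s=2$, $\beta=1$ it reads $q\le6$.

Raising the threshold slightly makes the bias negligible. In the next statement, all quantities refer to the last update. With probability tending to one, there is a unique matrix $\Theta$ such that $\mathcal S_0=\operatorname{span}(B+B_\perp\Theta)$. Let $\theta:=\operatorname{vec}(\Theta)$ and $\widehat\Sigma:=n^{-2}\sum_i\omega(X_i)\omega(X_i)^\top R_i^2$.

**Theorem 4.** *Let $\beta>0$, $q<s(2+1/\beta)$ and $\ell_n\to\infty$ with $\ell_n\le\ln\ln n$. For every distribution in $\mathcal P(q,s,\beta)$, one has $\|\widehat P_n-P_0\|=O_{\mathbb P}(e^{\ell_n/2}n^{-\beta/(2\beta+1)})$ and*
$$\widehat\Sigma^{-1/2}\widehat H(\widehat\theta-\theta)\xrightarrow{d}\mathcal N(0,I_{q(p-q)}).$$

The associated chi-square ellipsoid for $\theta$ is therefore an asymptotic confidence region for $\mathcal S_0$.

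## Conclusion

Under (1), and only then, the CTI subspace can be estimated as fast as a tail-index without covariates. When (1) fails, the minimax rate lies between $n^{-2/(2+1/\beta+q/s)}$ and $n^{-s/q}$, and we have not determined its exact exponent. The multilevel procedure uses $(s,\beta,M)$, and its pilot step is not designed for fast computation. Its finite sample behavior is not studied here.

## 4 Proofs

Throughout, $n$ is large enough. The letter $C$ denotes positive constants depending only on $(\mathcal X,s,\beta,M)$. For projectors of equal rank, we use the identity $\|P-P'\|=\|(I-P)P'\|$.

Let $F:=\mathbb EF_n$. Products of a ball and a half-line form a Vapnik–Chervonenkis class, so the inequality of [15] gives
$$\mathbb P\Big(\sup_{x,y}|F_n(x,y)-F(x,y)|>n^{-1/3}\Big)\le Cn^C\exp(-n^{1/3}/C).\tag{3}$$
By convexity, the set $\mathcal X_x:=\{x'\in\mathcal X:|x'-x|\le h\}$ has volume between $n^{-1/8}/C$ and $Cn^{-1/8}$ for all $x\in\mathcal X$.

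### 4.1 Preliminary results

In this subsection the distribution belongs to $\mathcal P(q,s,\beta)$ with $\beta>0$, and all bounds are uniform over this class. Put $\delta:=n^{-\tau}$. By the choice of $\tau$, any power of $\ln n$ times $\varepsilon_n$ is $o(\delta)$.

**Lemma 1.** *With probability tending to one, $\widehat q_n=q$ and*
$$\sup_{\mathcal X}\big(|\check\gamma-\gamma|+|\nabla\check\gamma-\nabla\gamma|\big)+\|\check P-P_0\|\le\delta.$$

**Proof –** Let $\tau_0:=\min(1/p,\beta/M^2)/8<1/12$. For $y\in\{y_n,ey_n\}$, condition (C.3) gives
$$F(x,y)=(1+O(n^{-\tau_0}))\int_{\mathcal X_x}fc\,y^{-1/\gamma}\ \ge\ n^{-1/4}/C.$$
The ratio of the two integrals is a weighted mean of $e^{1/\gamma}$ over $\mathcal X_x$. Since $\gamma$ is Lipschitz, (3) yields $\sup_{\mathcal X}|\widehat a-1/\gamma|\le Cn^{-\tau_0}$ with probability tending to one. On this event, $\sup_{\mathcal X}|\check\gamma-\gamma|\le Cn^{-\tau_0}$.

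The Taylor polynomial of $\check\gamma-\gamma$ at $x\in\mathcal X$ is then bounded by $Cn^{-\tau_0}$ on $x+n^{-\tau_0/s}(\mathcal X-x)\subset\mathcal X$. By equivalence of norms on polynomials,
$$|\nabla\check\gamma(x)-\nabla\gamma(x)|\le Cn^{-\tau_0(1-1/s)}=C\delta^2.$$
Hence $\|G(\check\gamma)-G(\gamma)\|\le C\delta^2$. The non-zero eigenvalues of both matrices are at least $1/M$, so their ranks agree. Finally, $\|(I-P_0)\check P\|\le M\|(I-P_0)G(\check\gamma)\|\le C\delta^2$. ∎

In the remaining lemmas we study one update, conditionally on the blocks used before it. We assume that the event of Lemma 1 holds and that $\|P-P_0\|\le\delta$. Then $\mathcal S_0=\operatorname{span}(B+B_\perp\Theta)$ for a unique $\Theta$, and $\theta=\operatorname{vec}(\Theta)$ satisfies $|\theta|\le C\|P-P_0\|$. We write $\mathbb E_x$ for the expectation given $X=x$.

**Lemma 2.** *The following statements hold uniformly in $x\in\mathcal X$.*

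*i) For $v_0\le v\le v_J$, with $C$ independent of $m$ and $v_0$,*
$$|\mathbb E_x\chi(v)-c(x)|\le Cv^de^{-\beta v}+1/n,\qquad \mathbb E_x\chi(v)^2\le Cv^{2d}e^v.$$

*ii) $\mathbb E_xN(u)=c(x)+O(u\delta)$ and $\mathbb E_xN(u)^2\le Ce^u$. Also, $\mathbb E_xR^2=e^uc(x)\gamma(x)^2(1+o(1))$ and $\mathbb E_xR^4\le Ce^{3u}$.*

*iii) There is a function $D$ of $z$ such that*
$$\mathbb E_xR=c(x)\{D(z)+\phi(x)^\top\theta\}+O(\varepsilon_n+n^{-\tau'}|\theta|).$$
*On each cube of $\Omega$, one has $|D|\le C\delta$, and the $C^s$ norm of $D$ is at most $C$.*

**Proof –** Let $s_1:=\min(1,s-1)$. We have $\gamma=\gamma\circ P_0$ and $\check\gamma=\check\gamma\circ\check P$, and $P$ is within $2\delta$ of both projectors. Therefore, on $\mathcal X$,
$$\gamma(Px),\ \check\gamma(Px)=\gamma(x)+O(\delta),\qquad \nabla\gamma(Px),\ \nabla\check\gamma(Px)=\nabla\gamma(x)+O(\delta^{s_1}).\tag{4}$$
Put $\Delta:=\tilde\gamma(x)/\gamma(x)-1=O(\delta)$ and $E:=\ln Y/\tilde\gamma(X)$. For all $v\ge M\ln M$,
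$$\mathbb P(E>v\mid X=x)=e^{-v(1+\Delta)}\{c(x)+O(e^{-\beta v(1+\Delta)})\}.\tag{5}$$
For $v=O(\ln n)$, it follows that $\mathbb E_xN(v)=c(x)e^{-v\Delta}+O(e^{-\beta v})$ and $\mathbb E_xN(v)^2\le Ce^v$.

The coefficients in $\chi(v)$ are the Lagrange coefficients at $0$ for the nodes $v,\dots,v+d$, and they are $O(v^d)$. The interpolation error at $0$ for $t\mapsto e^{-t\Delta}$ is $O((\delta\ln n)^{d+1})=o(1/n)$. This proves i).

Since $R=\tilde\gamma(X)e^u(E-u-1)\mathbb I\{E>u\}$, integration by parts and (5) give the moments of $R$ in ii). They also give
$$\mathbb E_xR=c(x)\Psi_x(\gamma(x))+O(e^{-\beta u}),\qquad \Psi_x(t):=(t-\tilde\gamma(x))\,e^{-u(\tilde\gamma(x)/t-1)}.$$
Here $e^{-\beta u}\le\varepsilon_n$, and $\Psi_x'(t)=1+O(u\delta)$ when $t-\tilde\gamma(x)=O(\delta)$.

The points $x$ and $Px+B\Theta^\top w$ have the same image under $(B+B_\perp\Theta)^\top$, so $\gamma$ takes the same value at both. The mean value theorem and (4) then give
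$$\gamma(x)-\gamma(Px)=\phi(x)^\top\theta+O(\delta^{s_1}|\theta|).$$
This proves the expansion in iii) with
$$D(z):=\Psi_x(\gamma(Px))=-\gamma(Bz)\Delta_*(z)e^{-u\Delta_*(z)},\qquad \Delta_*(z):=\frac{\check\gamma(Bz)}{\gamma(Bz)}-1.$$

On a cube of $\Omega$, the function $\Delta_*$ is $O(\delta)$ and has bounded $C^s$ norm. The rescaled function $\psi(y):=u\Delta_*(u^{-1/s}y)$ is defined on a cube of side at least $r$. It is bounded by one, and its top-order Hölder constants are bounded. The Taylor polynomial argument of Lemma 1, applied on subcubes of side $r$, bounds its $C^s$ norm. Hence $\psi e^{-\psi}$ has bounded $C^s$ norm, and so does $\Delta_*e^{-u\Delta_*}=u^{-1}(\psi e^{-\psi})(u^{1/s}\,\cdot)$. ∎

Let $\nu:=fc\in[M^{-2},M^2]$. Denote by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\nu$ the inner product and norm of $L^2(\Omega,\nu\,dx)$. The next lemma is the key step. It shows that the weights are almost orthogonal to smooth functions of $z$, while staying correlated with $\phi$.

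**Lemma 3.** *The constants $m$ and $v_0$ can be chosen so that the final weight $\omega$ and its mean $\bar\omega:=\mathbb E\omega$ have the following properties.*

*i) $\|\bar\omega\|_\nu\le C$, $\sup|\bar\omega|\le C\ln n$ and $\mathbb E\|\omega-\bar\omega\|_\nu^2\le C$. The last quantity tends to $0$ if $q<s(2+1/\beta)$.*

*ii) For non-random $\psi$, $\mathbb E|\langle\omega-\bar\omega,\psi\rangle|^2\le\varepsilon_n^2(\ln n)^C\|\psi\|_\nu^2$.*

*iii) The function $D$ of Lemma 2 satisfies $|\langle\bar\omega,D\rangle|\le C\varepsilon_n$.*

*iv) The matrix $H:=\int_\Omega\bar\omega\phi^\top\nu$ satisfies $a^\top Ha\ge1/C$ for every unit vector $a$.*

**Proof –** The recursion (2) is linear. We may thus fix a unit vector $a$ and study the scalar recursion started at $\phi_a:=a^\top\phi$, whose output we still denote by $\omega$.

*Step 1: the mean operators.* Let $\nu_j(x):=f(x)\mathbb E_x\chi(v_j)$ and $\eta_j:=\sup|\nu_j-\nu|$. Since $v_j\le Cv_0(j+1)$, Lemma 2 gives
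$$\eta:=\sum_{j=0}^J2^{js}\eta_j\le Cv_0^de^{-\beta v_0}+o(1),\tag{6}$$
with $C$ independent of $m$ and $v_0$. Define
$$T_j\psi:=\psi-M^{-2}K_j(\nu_j\psi),\qquad T_j^\circ\psi:=\psi-M^{-2}K_j(\nu\psi).$$
Let $\Pi_j$ be the orthogonal projection on $\mathcal V_j$ in $L^2(\nu)$. The operator $\psi\mapsto K_j(\nu\psi)$ is self-adjoint in $L^2(\nu)$ and vanishes on the orthogonal complement of $\mathcal V_j$. Its eigenvalues on $\mathcal V_j$ have the form $\int\nu\psi^2/\int\psi^2\in[M^{-2},M^2]$. Consequently $T_j^\circ$ has norm at most one and, with $\varrho:=(1-M^{-4})^m$,
$$\|(T_j^\circ)^m\psi-(I-\Pi_j)\psi\|_\nu\le\varrho\|\Pi_j\psi\|_\nu.\tag{7}$$
Moreover, $T_j-T_j^\circ$ has norm at most $\eta_j$.

We take $m$ so large that $2^s\varrho\le1/2$ and that the last requirement of Step 4 holds. By (6), we can then take $v_0$ so large that $m\eta e^{m\eta}\le\varrho$. Any product of the operators $T_j$ met in the recursion has norm at most $e^{m\eta}$.

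*Step 2: the fluctuations.* Put $\sigma_j^2:=n_j^{-1}\sup_x\mathbb E_x\chi(v_j)^2$, so that $\sigma_j^2\le C(j+1)^C2^{js/\beta}/n$. Put also $\varsigma_j:=2^{(J-j)q}\sigma_j^2$ and $\bar q:=\max\{q,s(2+1/\beta)\}$. Since $n=\varepsilon_n^{-\bar q/s}\ge2^{J\bar q}/C$,
$$\sum_j\sigma_j^2\le\varepsilon_n^2(\ln n)^C,\qquad \varsigma_j\le C(j+1)^C\,2^{-2sj}\,2^{-(J-j)(\bar q-q)}.\tag{8}$$
Thus $\sum_j\varsigma_j$ is bounded, and it tends to $0$ if $q<\bar q$.

Number the operations (2) by $t$. An operation of level $j$ reads $\omega^{(t+1)}=T_j\omega^{(t)}+\zeta_t$, where $\zeta_t$ is centered given the earlier batches. It acts separately on each cell of level $j$, and
$$\int K_j(x,x')^2dx=K_j(x',x')\le C2^{(J-j)q}.$$
Hence, for any union $Q$ of cells of level $j$,
$$\mathbb E\|\zeta_t\mathbb I_Q\|_\nu^2\le C\varsigma_j\,\mathbb E\|\omega^{(t)}\mathbb I_Q\|_\nu^2,\qquad \mathbb E\|\omega^{(t+1)}\mathbb I_Q\|_\nu^2\le\{(1+\eta_j)^2+C\varsigma_j\}\,\mathbb E\|\omega^{(t)}\mathbb I_Q\|_\nu^2.$$
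A cell $Q$ of level $j$ is a union of cells of each earlier level, and $\phi_a$ is bounded. By (6) and (8), every iterate up to the end of level $j$ therefore satisfies
$$\mathbb E\|\omega^{(t)}\mathbb I_Q\|_\nu^2\le C\operatorname{vol}(Q).\tag{9}$$

We have $\omega-\bar\omega=\sum_t\mathcal T_t\zeta_t$, where $\mathcal T_t$ is the non-random product of the later operators. The terms are martingale differences, so $\mathbb E\|\omega-\bar\omega\|_\nu^2\le C\sum_j\varsigma_j$.

On a cell $Q$ of level $j$, any $\pi\in\mathcal V_j$ satisfies $\sup_Q\pi^2\le C\int_Q\pi^2/\operatorname{vol}(Q)$. With (9), this shows that each of the $m(J+1)$ operations changes the mean by at most $C$ in uniform norm. This proves i).

For ii), let $\pi_t:=K_j(\nu\,\mathcal T_t^*\psi)$, the adjoint being taken in $L^2(\nu)$. The variable $\langle\mathcal T_t\zeta_t,\psi\rangle$ is a centered batch average of $-M^{-2}\pi_t(X_i)\omega^{(t)}(X_i)\chi_i(v_j)$. Summing over the cells of level $j$, its variance is at most
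$$C\sigma_j^2\sum_Q\sup_Q\pi_t^2\ \mathbb E\|\omega^{(t)}\mathbb I_Q\|_\nu^2\le C\sigma_j^2\|\pi_t\|_\nu^2\le C\sigma_j^2\|\psi\|_\nu^2.$$
Summing over $t$ and using (8) gives ii).

*Step 3: the bias.* Let $\bar\omega_j$ be the mean at the start of level $j$, so that $\bar\omega_0=\phi_a$ and $\bar\omega_{J+1}=\bar\omega$. By Step 1,
$$\bar\omega_{j+1}=(T_j^\circ)^m\bar\omega_j+\xi_j,\qquad \sum_j2^{js}\|\xi_j\|_\nu\le m\eta e^{m\eta}\|\phi_a\|_\nu\le\varrho\|\phi_a\|_\nu.$$
Set $b_0:=\|\phi_a\|_\nu$ and $b_j:=\|\Pi_{j-1}\bar\omega_j\|_\nu$ for $j\ge1$. The spaces are nested, so $\|\Pi_j\bar\omega_j\|_\nu\le b_j$. From (7),
$$b_{j+1}\le\varrho b_j+\|\xi_j\|_\nu,\qquad \|\bar\omega_{j+1}-\bar\omega_j\|_\nu\le2b_j+\|\xi_j\|_\nu.\tag{10}$$
Multiply the first inequality by $2^{(j+1)s}$ and sum. Since $2^s\varrho\le1/2$, we get
$$\sum_{j=1}^{J+1}2^{js}b_j\le2^{s+2}\varrho\|\phi_a\|_\nu.\tag{11}$$
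Let $D_j:=(I-\Pi_j)D$. Taylor's formula gives $\|D_j\|_\nu\le C2^{(j-J)s}$, and $D_j-D_{j-1}\in\mathcal V_{j-1}$. By telescoping,
$$\langle\bar\omega,D\rangle=\langle\bar\omega_{J+1},\Pi_JD\rangle+\langle\bar\omega_1,D_0\rangle+\sum_{j=1}^J\big\{\langle\bar\omega_{j+1}-\bar\omega_j,D_j\rangle+\langle\bar\omega_j,D_j-D_{j-1}\rangle\big\}.$$
By (10) and (11), the absolute value of the right-hand side is at most
$$Cb_{J+1}+C2^{-Js}\Big\{1+\sum_{j=1}^J2^{js}(b_j+\|\xi_j\|_\nu)\Big\}\le C2^{-Js}\le C\varepsilon_n.$$
This proves iii).

*Step 4: non-degeneracy.* Apply (7) at level $0$, and (10) and (11) at the other levels. This gives $\|\bar\omega-(I-\Pi_0)\phi_a\|_\nu\le10\varrho\|\phi_a\|_\nu$, so that
$$a^\top Ha\ge\|(I-\Pi_0)\phi_a\|_\nu^2-10\varrho\|\phi_a\|_\nu^2.$$
By (4), the choice of $r$ and $\lambda_q(G(\gamma))\ge1/M$, the smallest eigenvalue of $\int_\Omega gg^\top$ is at least $1/(3M)$. Write $a=\operatorname{vec}(A)$, so that $\phi_a=w^\top Ag(z)$. On each cube, $\Pi_0\phi_a$ depends only on $z$. Integrating first in $w$ gives
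$$\|(I-\Pi_0)\phi_a\|_\nu^2\ge\frac{r^2}{12M^2}\int_\Omega|Ag|^2\ge\frac{r^2}{36M^3}.$$
The norm $\|\phi_a\|_\nu$ is bounded independently of $m$ and $v_0$. It thus suffices to take $m$ so large that $10\varrho\|\phi_a\|_\nu^2\le r^2/(72M^3)$. ∎

**Lemma 4.** *Let $k_n:=ne^{-u}$ and $Z:=\widehat U-\mathbb E(\widehat U\mid\omega)$. Then $Z=O_{\mathbb P}(k_n^{-1/2})$, $\|\widehat H^{-1}\|=O_{\mathbb P}(1)$ and*
$$\widehat H(\widehat\theta-\theta)=Z+O_{\mathbb P}(\varepsilon_n+n^{-\tau'}|\theta|).$$

**Proof –** Note that $k_n^{-1/2}\le e^{\ell_n/2}\varepsilon_n$ and that $\|\omega\|_\nu=O_{\mathbb P}(1)$. Given $\omega$, Lemma 2 ii) bounds the variances of the entries of $\widehat U$ and $\widehat H$ by $C\|\omega\|_\nu^2/k_n$. This gives the bound on $Z$. Together with Lemma 3 ii), it also gives
$$\widehat H=\int_\Omega\omega\phi^\top\nu+O_{\mathbb P}(u\delta)=H+O_{\mathbb P}(u\delta).$$
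The bound on $\widehat H^{-1}$ follows from Lemma 3 iv). Next, by Lemma 2 iii),
$$\widehat U-\widehat H\theta=Z+\langle\omega,D\rangle+O_{\mathbb P}(\varepsilon_n+n^{-\tau'}|\theta|).$$
Finally, Lemma 3 ii) and iii) give $\langle\omega,D\rangle=O(\varepsilon_n)+O_{\mathbb P}(\varepsilon_n\delta(\ln n)^C)=O_{\mathbb P}(\varepsilon_n)$. ∎

### 4.2 Proofs of main results

**Proof of Proposition 1 –** Let $v$ be orthogonal to a TIDR subspace. Then $\gamma$ agrees almost everywhere with a function that is constant in the direction $v$. Reflecting a ball in the hyperplane through its center orthogonal to $v$ shows that $v^\top\mu_{x,\rho}(\gamma)=0$. Thus every TIDR subspace contains the range of $\Lambda(\gamma)$.

Conversely, let $\Lambda(\gamma)v=0$. By continuity, $v^\top\mu_{x,\rho}(\gamma)=0$ for all balls in the interior of $\mathcal X$. Now $\mu_{x,\rho}(\gamma)$ is the gradient in $x$ of
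$$\frac12\int\gamma(x')(\rho^2-|x'-x|^2)_+\,dx'.$$
Take two interior points differing by a multiple of $v$. By convexity, this integral has the same value at both when $\rho$ is small. Normalizing and letting $\rho\to0$ shows that $\gamma$ has the same value at both. The equality extends to boundary points by contracting them toward an interior point. The range of $\Lambda(\gamma)$ is therefore a TIDR subspace, with the stated invariance. ∎

**Proof of Theorem 1 –** Let $I_x(t)$ be the Lebesgue average of $e^{-t/\gamma}$ over $\mathcal X_x$. Define $t_x$ by $I_x(t_x)=n^{-1/8}$, and put $\gamma_n(x):=8t_x/\ln n$. This number lies between the extreme values of $\gamma$ on $\mathcal X_x$, so $\gamma_n\to\gamma$ uniformly.

For $t\ge\ln M$, the ratio $F(x,e^t)/(n^{-1/8}I_x(t))$ lies in $[1/C,C]$. Also, $(\ln I_x)'\le-1/M$. For a large enough constant $C'$, it follows that
$$F(x,e^{t_x-C'})\ge2n^{-1/4},\qquad F(x,e^{t_x+C'})\le n^{-1/4}/2.$$
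Outside the event in (3), we thus have $\sup_{\mathcal X}|\gamma_n^*-\gamma_n|\le C/\ln n$.

Let $v\perp\mathcal S_0$ be a unit vector. By Proposition 1, $\gamma_n$ is exactly constant in the direction $v$ on the set of points at distance at least $h$ from the boundary. The remaining points have volume $O(h)$. The reflection argument gives $v^\top\mu_{x,\rho}(\gamma_n)=O(h)$, and hence $v^\top\mu_{x,\rho}(\gamma_n^*)=O(1/\ln n)$. With $\Lambda_n:=\Lambda(\gamma_n^*)$, we obtain
$$\Lambda_n\to\Lambda(\gamma),\qquad v^\top\Lambda_nv\le C/(\ln n)^2,\qquad \|(I-P_0)\Lambda_n\|\le C/\ln n.$$
By the min-max principle, exactly $q$ eigenvalues of $\Lambda_n$ exceed $1/\ln n$ for large $n$. If $q=0$ there is nothing more to prove. Otherwise,
$$\|P_n^*-P_0\|\le\|(I-P_0)\Lambda_n\|/\lambda_q(\Lambda_n)=O(1/\ln n).$$
The almost sure statement follows from (3) and the Borel–Cantelli lemma.

By the Arzelà–Ascoli theorem, $\Gamma_q$ is compact for $C^1$ convergence on compact sets. Hence $\lambda_q(\Lambda(\gamma))$ is bounded away from zero on $\Gamma_q$, and $\gamma_n\to\gamma$ uniformly over $\Gamma_q$. This gives the uniform statement. ∎

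**Proof of Theorem 2 –** We allow any $0\le\ell_n\le\ln\ln n$. Let $P^{(l)}$ be the projector after $l$ updates, with $P^{(0)}=\check P$. A unit vector $(B+B_\perp\widehat\Theta)y$ has $|y|\le1$, so its distance to $\mathcal S_0$ is at most $|\widehat\theta-\theta|$. On the event of Lemma 1, and when $\|P^{(l)}-P_0\|\le\delta$, Lemma 4 therefore gives
$$\|P^{(l+1)}-P_0\|=O_{\mathbb P}\big(e^{\ell_n/2}\varepsilon_n+n^{-\tau'}\|P^{(l)}-P_0\|\big).$$
This holds conditionally on the earlier blocks, uniformly in them and over the class. The right-hand side is $o_{\mathbb P}(\delta)$, so the argument can be repeated. By Lemma 1 and induction,
$$\|P^{(l)}-P_0\|=O_{\mathbb P}\big(e^{\ell_n/2}\varepsilon_n+n^{-l\tau'}\big),\qquad l\le L.\tag{12}$$
For $l\ge L-1$, we have $n^{-l\tau'}\le1/n\le\varepsilon_n$. Taking $l=L$ and $\ell_n=0$ concludes the proof. ∎

**Proof of Theorem 3 –** The notation introduced here is local to this proof. Let $X$ be uniform on $\mathcal X$, and let $A(z):=2+e^{-|z|^2}$ on $\mathbb R^q$. With $(e_i)$ the canonical basis, put
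$$B^{(0)}:=(e_1,\dots,e_q),\qquad B^{(1)}:=(e_1\cos\vartheta+e_p\sin\vartheta,e_2,\dots,e_q),$$
and $A_\iota(x):=A(B^{(\iota)\top}x)$ for $\iota\in\{0,1\}$. The two projectors are at distance $\sin\vartheta$, and $|A_1-A_0|\le C\vartheta$ on $\mathcal X$. The matrix $G(1/A_0)$ has rank $q$. The constants below do not depend on $M$.

We construct two priors on the class, under which $\mathcal S_0=\operatorname{span}(B^{(\iota)})$, with $\vartheta$ of order $\underline\varepsilon_n$. It suffices to show that the two laws of the sample are within $1/2$ in total variation. Indeed, any test between them then has an error probability of at least $1/4$, and an estimator with error less than $(\sin\vartheta)/2$ identifies $\iota$.

*The case $\beta=0$.* Take $\vartheta=1/\ln n$. Under hypothesis $\iota$, let $\ln Y\ge0$ have conditional hazard rate $A_0(x)$ on $[0,\ln n]$ and $A_\iota(x)$ beyond. For $t\ge0$,
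$$\mathcal L(e^t,x)=\exp\{(A_\iota-A_0)(x)\min(t,\ln n)\}.$$
Both laws thus belong to $\mathcal P(q,s,0)$ for $M$ large. They differ only on $\{Y>n\}$, which has probability at most $n^{-2}$. The laws of the sample are therefore within $1/n$.

*The case $\beta>0$: construction.* Let $\sigma:=\kappa_1\underline\varepsilon_n$, $h:=\sigma^{1/s}$ and $\vartheta:=\kappa_2\sigma$, where $\kappa_1,\kappa_2\in(0,1)$ are constants. Fix an integer $k$ such that $n\sigma^{k+1}\to0$.

Take a smooth function $\psi$ supported in $(-1,1)^q$ and equal to one on $[-1/2,1/2]^q$. With independent variables $U_l$ uniform on $[0,2\pi]$, consider the random field
$$y\in\mathbb R^q\mapsto\cos\Big(\sum_{l\in\mathbb Z^q}U_l\,\psi(y-l)\Big).$$
Its derivatives of each order are bounded by non-random constants. At every $y$, one of the coefficients $\psi(y-l)$ equals one, so the phase is uniform modulo $2\pi$. The value of the field at any point therefore has the law of $\xi:=\cos U_0$. Take two independent copies of the field, and let $\xi_\iota(x)$ be the value of copy $\iota$ at $B^{(\iota)\top}x/h$.

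Let $p_0=1,p_1,\dots$ be the orthonormal polynomials for the law of $\xi$, and define
$$W(t,y):=\sum_{l=0}^k\mathbb E[p_l(\xi-t)]\,p_l(y).$$
Expanding $Q(\cdot+t)$ in this basis shows that, for every polynomial $Q$ of degree at most $k$,
$$\mathbb E[W(t,\xi)Q(\xi+t)]=\mathbb EQ(\xi).\tag{13}$$
Put $t_x:=(A_1-A_0)(x)/\sigma$, so that $|t_x|\le C\kappa_2$. Since $W(0,\cdot)=1$, we can fix $\kappa_2$ so small that
$$b(x):=W(t_x,\xi_1(x))/2\in[1/4,3/4].$$

Let $a_\iota:=A_\iota+\sigma\xi_\iota$ and $T_x:=\ln(1/\sigma)/(\beta A_0(x))$. Under hypothesis $\iota$, given the fields and $X=x$, generate $Y$ as follows. With probability $1-b(x)$, it is uniform on $(0,1)$. Otherwise $\ln Y$ is positive, with hazard rate $A_0(x)$ on $[0,T_x]$ and $a_\iota(x)$ beyond. The same function $b$ is used under both hypotheses.

*Membership of the class.* The tail-index is $1/a_\iota$, a function of $B^{(\iota)\top}x$. Its $C^s$ norm is bounded because $\sigma=h^s$. Since $\sigma/h\to0$, we have $G(1/a_\iota)\to G(1/A_0)$ uniformly over the realizations of the fields. Thus $1/a_\iota\in\Gamma_q$ for $M$ large. For $t\ge0$,
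$$\mathcal L(e^t,x)=b(x)\exp\{(a_\iota-A_0)(x)\min(t,T_x)\}.$$
The exponent is $O(\sigma\ln(1/\sigma))=o(1)$, so (C.2) holds. For $t\ge T_x$, this function equals a constant $c(x)$. For $t<T_x$,
$$|\mathcal L(e^t,x)-c(x)|\le C\sigma(T_x-t)\le C\sigma e^{\beta A_0(x)(T_x-t)}=Ce^{-\beta A_0(x)t}\le Ce^{-\beta a_\iota(x)t}.$$
Hence (C.3) holds for $M$ large.

*Distance between the mixtures.* Let $d_H^2(\mu,\mu'):=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. This quantity is jointly convex, subadditive over products and at most the $L^1$ distance. The total variation distance is at most $d_H$.

Given the fields and $X=x$, the two laws of $Y$ differ only on $\{\ln Y>T_x\}$. This event has probability $b(x)\sigma^{1/\beta}$ under both. On it, the excess is exponential, with rates in $[1,4]$ that differ by $O(\sigma)$. For one observation, we therefore have
$$d_H^2\le C\sigma^{2+1/\beta}.\tag{14}$$

Now condition only on $X_1,\dots,X_n$. Join $i\ne i'$ if $|B^{(\iota)\top}(X_i-X_{i'})|_\infty<2h$ for some $\iota$. Distinct connected components involve disjoint sets of variables $U_l$. Both mixtures are thus products over the components. By convexity and (14), each component contributes at most $C\sigma^{2+1/\beta}$ times its size. A given point is non-isolated with probability at most $\min(1,Cnh^q)$.

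For an isolated point $x$, we use a better bound. Let $\varphi_y$ be the density of $\ln Y$ given $Y>1$ when the hazard rate beyond $T_x$ is $A_0(x)+\sigma y$. The two mixtures agree on $\{Y\le1\}$. By independence of the two fields, their densities on $\{Y>1\}$ are
$$\tfrac12\mathbb E\varphi_\xi\qquad\text{and}\qquad\tfrac12\mathbb E[W(t_x,\xi)\varphi_{\xi+t_x}].$$
For bounded $y$, the Taylor expansion of $y\mapsto\varphi_y$ of degree $k$ has a remainder $O(\sigma^{k+1})$ in $L^1$. The polynomial parts cancel by (13). An isolated point thus contributes at most $C\sigma^{k+1}$.

The design has the same law under both hypotheses. Averaging over it, the two laws of the sample satisfy
$$d_H^2\le Cn\sigma^{k+1}+C\min\big(n\sigma^{2+1/\beta},\ n^2\sigma^{2+1/\beta+q/s}\big)\le o(1)+C\kappa_1^2.$$
This is at most $1/4$ when $\kappa_1$ is small. ∎

**Proof of Theorem 4 –** The rate follows from (12). Here $k_n=\varepsilon_n^{-2}e^{-\ell_n}$, so $\sqrt{k_n}\,\varepsilon_n\to0$. By (12) with $l=L-1$, we also have $|\theta|=O_{\mathbb P}(k_n^{-1/2})$. Lemma 4 gives
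$$\sqrt{k_n}\,\widehat H(\widehat\theta-\theta)=\sqrt{k_n}\,Z+o_{\mathbb P}(1).$$

Condition on the blocks preceding the last update, on the event where the assumptions of Section 4.1 hold. We have $\mathbb E\|\omega-\bar\omega\|_\nu^2\to0$ and $\mathbb E_xR^2\le Ce^u$. Replacing $\omega$ by $\bar\omega$ therefore changes $\sqrt{k_n}Z$ and $k_n\widehat\Sigma$ by $o_{\mathbb P}(1)$.

After this replacement, $\sqrt{k_n}Z$ is a sum of independent centered vectors. By Lemma 2 ii), its covariance matrix and the mean of $k_n\widehat\Sigma$ both equal $V_n+o(1)$, where
$$V_n:=\int_\Omega\bar\omega\bar\omega^\top\gamma^2\nu.$$
For a unit vector $a$, Lemma 3 gives $1/C\le a^\top Ha\le C\|a^\top\bar\omega\|_\nu\le C$. The eigenvalues of $V_n$ thus stay in a fixed compact subset of $(0,\infty)$.

Finally, Lemma 2 ii) and Lemma 3 i) give
$$k_n^2n^{-3}\,\mathbb E|\bar\omega(X)R|^4\le C(\ln n)^4/k_n\to0.$$
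This verifies Lyapunov's condition and shows that $k_n\widehat\Sigma=V_n+o_{\mathbb P}(1)$. All these bounds are uniform in the conditioning blocks. The central limit theorem and Slutsky's lemma conclude the proof. ∎
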